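# The length of longest increasing subsequences beyond all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_n$ be the length of a longest increasing subsequence of a uniform random permutation of $n$ integers. We show that the expansion of its distribution about the Tracy–Widom law, cut after $m$ terms, has an error of at most $(Cm^2/n)^{m/3}$ for all $n$, $m$ and all lengths. A suitable cut is therefore accurate to $O(e^{-c\sqrt n})$. The induced series for the expected value and the variance are not that accurate, and we determine the leading terms that they miss. For the expected value this is an explicit oscillation of amplitude proportional to $n^{11/96}\exp(-\frac83\pi^{3/2}n^{1/4})$. Terms of the same kind give the exact rate at which $L_n$ equidistributes modulo a fixed integer. Finally, we show that $\mathbb P(L_n\le l)$ can be computed to $p$ significant digits, for every $l$, in time polynomial in $p$ and $\log n$.

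## 1. Introduction

For a permutation $\sigma$ of $\{1,\dots,n\}$, let $L_n(\sigma)$ be the largest $k$ such that $\sigma_{i_1}<\dots<\sigma_{i_k}$ for some $i_1<\dots<i_k$. Ulam's problem asks for the expected value and the distribution of $L_n$ when $\sigma$ is drawn uniformly and $n$ is large. The answer comes from random matrix theory. This paper studies how precise that answer can be made, and what it leaves out.

**The random matrix limit and its corrections.** Baik, Deift and Johansson [3] proved that
$$\mathbb P(L_n\le l)=F_2(t_l)+o(1),\qquad t_l=t_l(n):=\frac{l-2\sqrt n}{n^{1/6}},$$
where $F_2$ is the Tracy–Widom distribution. A first correction was established by Baik and Jenkins [4] in the Poissonized model and conjectured by Forrester and Mays [10] for fixed $n$. From data obtained with a Stirling-type formula, Bornemann [5] was led to the first three terms of each of the series
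$$\mathbb P(L_n\le l)\sim\sum_{j\ge0}F_{2,j}(t_l)\,n^{-j/3},\tag{1.1}$$
$$\mathbb E(L_n)\sim2\sqrt n+\frac12+\sum_{j\ge0}\mu_jn^{(1-2j)/6},\qquad \operatorname{Var}(L_n)\sim\sum_{j\ge0}\nu_jn^{(1-j)/3}.\tag{1.2}$$
Here $F_{2,0}=F_2$, $\mu_j=\int t\,dF_{2,j}$, and formally $\sum\nu_jh^j=\sum h^j\int t^2dF_{2,j}-(\sum\mu_jh^j)^2+h/12$. To pass from (1.1) to (1.2), he read the sum over $l$ as a trapezoidal rule and discarded the quadrature error as exponentially small.

The closest earlier result is in his subsequent paper [6]. It proves (1.1) to each fixed order, for bounded $t_l$, subject to a "tameness hypothesis" on the complex zeros of the generating functions. It obtains (1.2) under a further hypothesis on tails. We use neither hypothesis, and our subject is what no fixed order can detect.

**An exponentially accurate expansion.** Theorem 4.1 gives an absolute constant $C$ such that
$$\Big|\mathbb P(L_n\le l)-\sum_{j<m}F_{2,j}(t_l)\,n^{-j/3}\Big|\le\Big(\frac{Cm^2}{n}\Big)^{m/3}\qquad\text{for all }n,l,m\ge1.\tag{1.3}$$
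If $m$ is a small multiple of $\sqrt n$, the error is $O(e^{-c\sqrt n})$.

**The terms beyond all orders.** The analogue of (1.3) for the series (1.2) is false, because the discarded quadrature error is far larger than $e^{-c\sqrt n}$. For $\theta>0$ put
$$A_n(\theta):=2^{5/12}\sqrt\pi\,e^{\zeta'(-1)}\,\theta^{11/16}e^{2\theta^2/3}\,n^{11/96}\exp\Big(-\tfrac13(2\theta)^{3/2}n^{1/4}\Big),$$
$$\Theta_n(\theta):=2\theta\sqrt n-\tfrac13(2\theta)^{3/2}n^{1/4}-\tfrac{11\pi}{32},$$
where $\zeta$ is the Riemann zeta function. Theorem 5.2 shows that, for some $c_0>0$ and uniformly in $n^{1/4}\le m\le c_0\sqrt n$,
$$\mathbb E(L_n)=2\sqrt n+\frac12+\sum_{j<m}\mu_jn^{(1-2j)/6}+\frac{A_n(2\pi)}{\pi}\Big(\sin\Theta_n(2\pi)+O(n^{-1/8})\Big),\tag{1.4}$$
$$\operatorname{Var}(L_n)=\sum_{j<m}\nu_jn^{(1-j)/3}+4\sqrt{\tfrac2\pi}\,n^{1/4}A_n(2\pi)\Big(\sin\big(\Theta_n(2\pi)+\tfrac{3\pi}4\big)+O(n^{-1/12})\Big).\tag{1.5}$$
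Within this range, the oscillating terms do not depend on where the series are cut.

Such terms also occur with no series in front of them. For fixed $q\ge2$ and every residue $a$, Theorem 5.1 gives
$$\mathbb P(L_n\equiv a\bmod q)=\frac1q+\frac2\pi\sin\Big(\frac\pi q\Big)A_n\big(\tfrac{2\pi}q\big)\Big(\cos\big(\Theta_n(\tfrac{2\pi}q)-\tfrac{(2a-1)\pi}q\big)+O(n^{-1/8})\Big).\tag{1.6}$$
In particular, even and odd lengths are each in the majority for infinitely many $n$.

**Computing the distribution.** The aim of [5] was to evaluate $\mathbb P(L_n\le l)$, with a small relative error, for $n$ far beyond the reach of exact tables. Exact methods take time polynomial in $n$, and the error of the Stirling-type formula cannot be reduced once $n$ and $l$ are given. Theorem 6.1 shows that $p$ significant digits can be obtained, for every $l$, in time polynomial in $p$ and $\log n$. This is a complexity result; we have not optimized or implemented the algorithm.

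**Method.** Formulae (1.4)–(1.6) come from a saddle point at a *complex* length, at distance of order $n^{1/4}$ from $2\sqrt n$. Sect. 2 treats integer lengths and complex intensities by means of Painlevé III. Sect. 3 interpolates holomorphically between the integers, and Sect. 4 removes the Poissonization. In Sect. 5 a sampling lemma carries the asymptotics from the integers to the saddle point.

An interpolation of the discrete Bessel determinant is also used by Xia [19], in work on log-concavity. The Fourier analysis of rounding is classical; see Janson [14]. The telescoping in Sect. 4.2 is in the spirit of the Ramis–Sibuya theorem.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on parameters declared to be fixed. Powers are principal branches.

## 2. The Generating Function in the Left Tail

### 2.1. Known facts

Let
$$f_l(z):=\sum_{n\ge0}\mathbb P(L_n\le l)\frac{z^n}{n!},\qquad P(z;l):=e^{-z}f_l(z),\qquad a:=z\frac{d}{dz}\log f_l,\qquad b:=z\frac{da}{dz},$$
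and write $z=x^2/4$. We use the following published results.

- **(F1)** [12, 16] $f_l(z)=\det_{j,k=1}^lI_{j-k}(x)=\mathbb E_{U\in U(l)}\,e^{x\operatorname{Re}\operatorname{tr}U}$.
- **(F2)** [5, Thm. 2.2] For fixed $l$ and $x\to+\infty$, $f_l\sim c_le^{lx}x^{-l^2/2}$ and $b=lx/4+O(1/x)$. Here $c_l:=0!\,1!\cdots(l-1)!\,(2\pi)^{-l/2}$.
- **(F3)** [9, 18] The function $v(s)$ defined by $v(4z)=z-a(z)$ satisfies $(sv'')^2-(lv')^2+v'(v-sv')(4v'-1)=0$.
- **(F4)** (Toda equation, see [1].) $b/z=f_{l+1}f_{l-1}/f_l^2=1-\tilde f_l^{\,2}/f_l^2$, where $\tilde f_l:=\mathbb E_{U\in U(l)}\big(\det U\,e^{x\operatorname{Re}\operatorname{tr}U}\big)$.
- **(F5)** [7, 15] $P(z;l)=\det(I-H^2)$ on $\ell^2(\mathbb N_0)$, where $H_{jk}=J_{l+j+k+1}(x)$.

By (F1),
$$|f_l(re^{i\phi})|\le f_l\big(r\cos^2(\phi/2)\big)\le e^{r\cos^2(\phi/2)}.\tag{2.1}$$

### 2.2. A uniform asymptotic formula

Put
$$\xi:=x-l,\qquad\sigma:=\xi/x,\qquad Z:=\xi\sqrt\sigma.$$

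**Proposition 2.1.** *Fix $0<\vartheta<\pi/3$. There is $Z_0$ such that, uniformly for $l\ge1$, $|\arg\xi|\le\vartheta$ and $|Z|\ge Z_0$,*
$$f_l(x^2/4)=c_l\,e^{lx}x^{-l^2/2}\sigma^{-1/8}\big(1+O(|Z|^{-1})\big).$$

The exponential factor is that of the Gross–Witten model [13]; for real $x$ compare [2, 3].

*Proof. Step 1: the equation.* For $x>0$ we have $b>0$, since $b$ is a variance. Also $\tilde f_l>0$, since its Taylor coefficients are positive combinations of multiplicities of representations and do not all vanish. By (F4) we may write $b/z=\cos^2\chi$ with $0<\chi<\pi/2$. Let primes now denote $d/dx$. Then (F3) becomes
$$4a=2lx-l^2+(x\cos\chi-l\sec\chi)^2-x^2\chi'^2.\tag{2.2}$$
Differentiating and using $4a'=2x\cos^2\chi$ gives
$$\chi''+\frac{\chi'}x=N(\chi):=\frac{l^2}{x^2}\tan\chi\sec^2\chi-\sin\chi\cos\chi.$$
The quotient $N(\chi)/\chi$ is strictly increasing on $(0,\pi/2)$.

Write $\psi:=\log\tan\chi=\psi_0+w$ with $\psi_0:=\frac12\log(\xi/l)$. After division by $\sin\chi\cos\chi$, the equation reads
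$$\mathcal L[\psi]:=\psi''+\frac{\psi'}x-\psi'^2\tanh\psi=\big(1+\sigma(e^{2w}-1)\big)^2-1.\tag{2.3}$$
By (F2), $w=O(x^{-2})$ as $x\to\infty$ for each fixed $l$. We claim that, uniformly in the stated region,
$$w=O(|Z|^{-2}),\qquad\xi w'=O(|Z|^{-1}).\tag{2.4}$$

*Step 2: real $\xi>0$.* Let $\beta:=KZ^{-2}=Kx/\xi^3$ with a large constant $K$. Then $\sigma\beta=K/\xi^2$, $2\beta\le-\xi\beta'\le3\beta$ and $\xi^2|\beta''|\le C\beta$.

The function $w-\beta$ tends to $-\infty$ as $\xi\to0$, and to $0$ as $\xi\to\infty$. At a positive maximum, the left side of (2.3) would be at most $C(1+\beta)^2\xi^{-2}$. The right side would be at least $2\sigma(e^{2\beta}-1)\ge2K(1+\beta)^2\xi^{-2}$. Hence $w\le\beta$ if $K$ is large.

On the half-line where $\beta<1$, put $\tilde\psi:=\psi_0+2\log(1-\beta)$ and $d:=-\beta'/(1-\beta)>0$. Then
$$\tilde\psi'=\frac1{2\xi}+2d,\qquad\tilde\psi''\ge-2d^2-C(d/\xi+\xi^{-2}).$$
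Where $\beta\le\frac12$ we have $d\le3/\xi$. Where $\beta>\frac12$ we have $\xi\le l/7$, provided $l\ge l_0(K)$, and so $-\tilde\psi'^2\tanh\tilde\psi\ge3d^2$. In both cases $\mathcal L[\tilde\psi]\ge-C\xi^{-2}$, with $C$ independent of $K$. The right side of (2.3) at $\tilde\psi$ is at most $-\sigma\beta=-K\xi^{-2}$.

For large $K$, the function $\tilde\chi:=\arctan e^{\tilde\psi}$ therefore satisfies $\tilde\chi''+\tilde\chi'/x\ge N(\tilde\chi)$. The ratio $\tilde\chi/\chi$ tends to $0$ and $1$ at the two ends of the half-line. At a maximum exceeding $1$ we would get $N(\tilde\chi)/\tilde\chi\le N(\chi)/\chi$, which contradicts monotonicity. Hence $w\ge2\log(1-\beta)$.

This proves the first bound in (2.4) for $l\ge l_0$. For the finitely many other $l$ it follows from (F2).

Equation (2.3) now gives $|w''|\le C(\xi^{-2}+w'^2)$. If $|w'|=s$ at some point, then $s/2\le|w'|\le2s$ on an interval to its right of length $cs/(\xi^{-2}+s^2)$. Thus $s^2/(\xi^{-2}+s^2)=O(Z^{-2})$, which is the second bound.

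*Step 3: complex $\xi$.* Let $\omega:=2\int_0^\xi\sqrt\sigma\,d\xi$. On $\operatorname{Re}\xi>0$ this map is univalent, because $\operatorname{Re}\omega'>0$. It satisfies
$$|\omega|\asymp|Z|,\qquad|\arg\xi|\le|\arg\omega|\le\tfrac32|\arg\xi|.$$
So its image contains the half-plane $\operatorname{Re}\omega>0$, and it suffices to treat $|\arg\omega|\le\frac32\vartheta<\frac\pi2$.

With dots for $d/d\omega$, and for small $w$, equation (2.3) becomes
$$\ddot w-w=e+O\big(|\dot w||\omega|^{-1}+|w||\omega|^{-2}+|w|^2+|\dot w|^2\big),\qquad e:=-\frac{\mathcal L[\psi_0]}{4\sigma}=O(|\omega|^{-2}).$$
Cauchy's estimate gives $\dot e=O(|\omega|^{-3})$ and $\ddot e=O(|\omega|^{-4})$. Let $W$ be the Euclidean norm of $(w+e,\dot w+\dot e)$. By Step 2, $W=O(\omega^{-2})$ on the real axis.

Along vertical lines the flow of $\ddot y=y$ is unitary. Hence, on such a line and as long as $W\le|\omega|^{-1}$,
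$$|dW|\le C\big(W|\omega|^{-1}+|\omega|^{-4}\big)|d\omega|.$$
The vertical segments in question have length $O(\operatorname{Re}\omega)$. By Gronwall's lemma, $w$ continues holomorphically along them with $W=O(|\omega|^{-2})$. This proves (2.4).

*Step 4: integration.* Identity (2.2) persists under continuation. Since $l\sec^2\chi=x+\xi(e^{2w}-1)$ and $\chi'=\psi'\sin\chi\cos\chi$, it gives
$$a=\frac{lx}2-\frac{l^2}4-\frac l{16\xi}\Big(1+O\big(|w|+|\xi w'|+|Zw|^2\big)\Big).$$
Thus $a$ has no poles in the region, and
$$(\log f_l)'=\frac{2a}x=l-\frac{l^2}{2x}-\frac18(\log\sigma)'+O(|\xi Z|^{-1}).$$
Integrate from $+\infty$ to $|\xi|$ and then along a circular arc. The constant is supplied by (F2). ∎

Now put $h=z^{-1/3}$ and $t=t_l(z)$, so that $l=x(1+th/2)$ and $Z^2=-t^3/2$. Barnes' expansion states that
$$\log c_l=\tfrac12l^2\log l-\tfrac34l^2-\tfrac1{12}\log l+\zeta'(-1)+O(l^{-2}).$$
Inserting it and expanding in $th$ gives the form that we shall use.

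**Corollary 2.1.** *Fix $0<\vartheta<\pi/3$. If $|\arg(-t)|\le\vartheta$, $|t|$ is sufficiently large and $|th|$ is sufficiently small, then*
$$P(z;l)=\mathcal E(t,h)\exp O\big(|t|^{-3/2}+|ht|+|h^2t^5|\big),$$
*where*
$$\mathcal E(t,h):=\kappa\,(-t)^{-1/8}\exp\Big(\frac{t^3}{12}-\frac{ht^4}{96}\Big),\qquad\kappa:=2^{1/24}e^{\zeta'(-1)}.$$

The constant $\kappa$ agrees with the known constant in the left tail of $F_2$ [2, 8].

## 3. Holomorphic Interpolation of the Poissonized Distribution

### 3.1. Truncated Hankel determinants

Let
$$S(V):=\sum_{k\ge0}\Big(\frac{hV^2}4\Big)^k\Big(\frac{k+1}{2k+3}V^3-\frac{tV}{2k+1}\Big)=\frac{V^3}3-tV+\cdots.$$
For a path $\Gamma$ in $\operatorname{Re}V>0$, let $\mathbf A_\Gamma$ be the operator on $L^2(0,\infty)$ with kernel
$$\frac1{2\pi i}\int_\Gamma e^{S(V)-V(u+u')}\,dV.$$
Let $\Gamma_R$ be the polygon from $1+Re^{-i\pi/3}$ through $1$ to $1+Re^{i\pi/3}$. For $h=0$ and $R=\infty$ the kernel is $\operatorname{Ai}(t+u+u')$, and $\det(I-\mathbf A_\Gamma^2)=F_2(t)$.

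**Proposition 3.1.** *There are $K_0,\eta_0>0$ and $0<\delta\le\frac1{10}$ such that, for $T\ge1$, the function $G_T(t,h):=\det(I-\mathbf A_{\Gamma_{K_0T}}^2)$ is holomorphic on*
$$\mathcal D_T:=\{(t,h):\ |h|\le\eta_0T^{-2},\ \text{and }|t|\le T\text{ or }|\arg t|\le\delta\}$$
*and has the following properties there.*

(a) *$|G_T|\le e^{C(1+|t|^3)}$. If $|\arg t|\le\delta$, then $|G_T-1|\le Ce^{-c|t|}$.*

(b) *$|G_T-G_{T'}|\le e^{-T^3}$ on $\mathcal D_T\cap\mathcal D_{T'}$ for $T'\ge T$, and $G_T(t,0)\to F_2(t)$ as $T\to\infty$.*

(c) *$|P(z;l)-G_T(t_l(z),z^{-1/3})|\le e^{-T^3}$ if $l\in\mathbb N$, $|\arg z|\le\delta$ and $(t_l(z),z^{-1/3})\in\mathcal D_T$.*

*Proof. Step 1: contours.* Let $R\ge1$, and let $|h|R^2$ and $\delta$ be small. On $\Gamma_R$ we then have
$$\operatorname{Re}S\le C-c|V|^3+C|tV|,\qquad\text{and}\qquad\operatorname{Re}S\le C-c|V|^3-c|tV|\quad\text{if }|\arg t|\le\delta.\tag{3.1}$$

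In the setting of (c), put $\epsilon=z^{-1/6}$. We have $J_k(x)=\frac1{2\pi i}\int_{1-i\pi}^{1+i\pi}e^{x\sinh s-ks}ds$. Summing geometric series expresses $\operatorname{tr}H^k$ as the integral of the cyclic product
$$\prod_{j=1}^k\frac{e^{x\sinh s_j-ls_j}}{2\sinh\frac12(s_j+s_{j+1})}\,\frac{ds_j}{2\pi i}.$$
The substitution $\tanh(s/2)=v=\epsilon V/2$ turns this product into $\prod_je^{S(V_j)}(V_j+V_{j+1})^{-1}dV_j/2\pi i$, where
$$S=V^3\frac{g(v)}{4v^3}-tV\frac{\operatorname{artanh}v}v,\qquad g(v):=\frac{2v}{1-v^2}-2\operatorname{artanh}v.$$
The contour is a loop around $v=1$, and $e^S$ is single-valued because $l$ is an integer. By (F5), $P(z;l)=\det(I-\mathbf A_{\Gamma^*}^2)$, where $\Gamma^*\supset\Gamma_R$ is the boundary of the sector $|\arg(V-1)|\le\pi/3$, $|V-1|\le4/|\epsilon|$.

We check that (3.1) also holds on $\Gamma^*$. On the boundary of $\{|\arg v|\le\pi/3,\ |v|\le2\}$ we have $\operatorname{Re}\operatorname{artanh}v\ge c|v|$ and $\operatorname{Re}g(v)\le-c|v|^3$. For $|v|\le1$ the latter follows from $g'=4v^2(1-v^2)^{-2}$ and $|\arg(1-v^2)|\le\pi/6$. For $|v|\ge1$ it follows from $\operatorname{Re}\frac{v}{1-v^2}\le0$.

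If $V\in\Gamma^*$, then $v$ is within $O(\delta+|\epsilon|)$ of the point $|\epsilon|(V-1)/2$ of this boundary. The functions $g(v)/v^3$ and $\operatorname{artanh}(v)/v$ continue holomorphically near its upper half, and likewise near its lower half. So (3.1) follows by uniform continuity.

*Step 2: bounds.* Let $R=K_0T$, and let $\Gamma$ be $\Gamma^*$ or $\Gamma_{K_0T'}$. Multiply the integrand on $\Gamma\setminus\Gamma_R$ by a complex number $s$ with $|s|\le e^{cR^3/2}$, and call the resulting determinant $D(s)$. The modified integrand still obeys the bounds given by (3.1), with $c$ halved.

If $|\arg t|\le\delta$, the operator has trace norm $O(e^{-c|t|})$. Hence $|D(s)-1|\le Ce^{-c|t|}$.

If $|t|\le T$, put $\tau=(1+|t|)^{1/2}$ and replace the part of $\Gamma_R$ in $\operatorname{Re}V<\tau$ by the vertical chord. On the new path the integrand is at most $e^{C\tau^3-c|V|^3}$, and
$$\Big|\frac{V-\tau}{V+\tau}\Big|^2\le1-\frac{c\tau}{|V|}.$$
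Lemma A.1 with $V_0=\tau$ applies, with $\gamma_j\le\exp\big(C\tau^3-c(j\tau)^{3/4}\big)$. It gives $|D(s)|\le e^{C\tau^6}$.

Taking $s=0$ proves (a). By Schwarz's lemma, $|D(1)-D(0)|\le e^{CT^3-cR^3/2}$ in both cases, with constants independent of $K_0$. Choosing $K_0$ large and then $\eta_0$ small proves (b) and (c). ∎

### 3.2. Decay in the left tail

For fixed $t$, the equation $\lambda=2h^{-3/2}+th^{-1/2}$ has a solution
$$h_t(\lambda)=(\lambda/2)^{-2/3}\big(1+O(t\lambda^{-2/3})\big),$$
holomorphic for $\operatorname{Re}\lambda>0$ and $|\lambda|\ge C|t|^{3/2}$. At an integer $\lambda=l$, the point $z=h_t(l)^{-3}$ satisfies $t_l(z)=t$. So Sect. 2 describes the function $\lambda\mapsto G_T(t,h_t(\lambda))$ at the integers.

**Lemma 3.1.** *There is $0<\eta_1\le\eta_0$ such that $|G_T(t,h)|\le Ce^{-c|t|^3}$ whenever $|t|\le T$, $|\arg(-t)|\le\delta$ and $|h|\le\eta_1T^{-2}$.*

*Proof.* By Proposition 3.1(a) and (b) we may assume that $T=|t|$ is large. Let $K$ be a large constant and put $\Psi(\lambda):=e^{T^3/20}G_T(t,h_t(\lambda))$. For $\operatorname{Re}\lambda\ge KT^3/2$ we have $|\Psi|\le e^{CT^3}$. At the integers in this range, Corollary 2.1 and Proposition 3.1(c) give $|\Psi|\le1$. By Lemma A.2, $|\Psi(\lambda)|\le2$ for all real $\lambda\ge KT^3$.

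Thus $|G_T(t,\cdot)|\le2e^{-T^3/20}$ on a curve joining $0$ to a circle $|h|=r_1$, where $r_1\asymp T^{-2}$. Inside the circle, $|G_T(t,\cdot)|\le e^{CT^3}$. By Beurling's projection theorem [11], the curve has harmonic measure at least $1-C\sqrt{|h|/r_1}$ at $h$. The two-constants theorem gives the assertion for small $\eta_1$. ∎

## 4. De-Poissonization and the Expansion of the Distribution

### 4.1. Interpolation at fixed size

Put
$$\phi:=\epsilon^3u,\qquad\rho(u):=\exp\big(\epsilon^{-6}(e^{i\phi}-1-i\phi)\big),$$
$$\tilde t:=e^{-i\phi/6}\big(t-2\epsilon^{-2}(e^{i\phi/2}-1)\big),\qquad\tilde h:=\epsilon^2e^{-i\phi/3}.$$
If $\epsilon=n^{-1/6}$, $t=t_l(n)$ and $z=ne^{i\phi}$, then $\tilde t=t_l(z)$ and $\tilde h=z^{-1/3}$. Cauchy's formula, applied to $f_l$ and to $e^z$, gives
$$\mathbb P(L_n\le l)=\int\rho(u)P(ne^{i\phi};l)\,du\Big/\int\rho(u)\,du,\tag{4.1}$$
with integrals over $|u|\le\pi\sqrt n$. By (2.1), both integrands are bounded by $e^{-u^2/\pi^2}$. This suggests the definition
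$$\Phi_T(t,h):=\int_{-T^{3/2}}^{T^{3/2}}\rho(u)\,G_{2T}(\tilde t,\tilde h)\,du\Big/\int_{-T^{3/2}}^{T^{3/2}}\rho(u)\,du,\qquad h=\epsilon^2.\tag{4.2}$$
For real $t<-T$ we set $\Phi_T:=0$.

**Proposition 4.1.** *Let $\eta>0$ be a sufficiently small constant and let $T\ge1$. Then $\Phi_T$ is holomorphic where $|h|\le\eta T^{-2}$ and either $|t|\le T$ or $|\arg t|\le\delta/2$. It is real for real $t$ and $h\ge0$. Moreover:*

(a) *$|\Phi_T|\le e^{C(1+|t|^3)}$. If $|\arg(-t)|\le\delta/2$, then $|\Phi_T|\le Ce^{-c|t|^3}$. If $|\arg t|\le\delta/2$, then $|\Phi_T-1|\le Ce^{-c|t|}$.*

(b) *$\Phi_T-\Phi_{T'}=O(e^{-cT^3})$ for $T'\ge T$ and $|h|\le\eta T'^{-2}$. This holds uniformly for real $t$, and locally uniformly for complex $t$.*

(c) *$|\mathbb P(L_n\le l)-\Phi_T(t_l,n^{-1/3})|\le Ce^{-cT^3}$ for all $l$, if $n^{-1/3}\le\eta T^{-2}$.*

*Proof.* We have $|\phi|\le\eta^{3/2}$, $|\epsilon u|\le\sqrt{\eta T}$ and $|\tilde t-t|\le C(|\phi t|+|\epsilon u|)$. Hence $(\tilde t,\tilde h)\in\mathcal D_{2T}$. Also $\rho=\exp(-\frac12u^2(1+O(\phi)))$, so the denominator of (4.2) is bounded away from zero. The quotient is holomorphic in $\epsilon$. The substitution $u\mapsto-u$ shows that it is even in $\epsilon$, and real for real $t$ and $\epsilon$.

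Since $|\epsilon u|^3=|\phi|u^2$, Proposition 3.1(a) gives
$$|\rho(u)\,G_{2T}(\tilde t,\tilde h)|\le e^{C(1+|t|^3)-u^2/4}.\tag{4.3}$$
Now let $t$ lie in one of the two sectors in (a). If $|\epsilon u|\le c_1|t|$, with $c_1$ small, then $\tilde t$ lies in the corresponding sector of half-angle $\delta$ and $|\tilde t|\ge|t|/2$. In that case Lemma 3.1 or Proposition 3.1(a) applies. Otherwise $|t|^3\le C|\phi|u^2$, and both $|\rho|$ and the right side of (4.3) are at most $Ce^{-|t|^3-u^2/8}$.

This proves (a). It also bounds the integrand by $Ce^{-u^2/8}$ for real $t$. Part (b) follows from these bounds and Proposition 3.1(b); for $t<-T$ it follows from (a).

For $t_l\ge-T$, part (c) follows from (4.1) and Proposition 3.1(c). For smaller $l$ it follows from (a), because $\mathbb P(L_n\le l)$ is monotone in $l$. ∎

### 4.2. The expansion

Let $N:=\lfloor(\eta/2)^{3/2}\sqrt n\rfloor$ and $T_n:=N^{1/3}$. With the convention $\Phi_0:=\mathbf 1_{t>0}$, write
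$$\Phi(t):=\Phi_{T_n}(t,n^{-1/3}).$$

**Theorem 4.1.** *There are entire functions $F_{2,j}$, with $F_{2,0}=F_2$, and constants $C,c>0$ such that (1.3) holds. For real $t$ and $j,m,n\ge1$,*
$$|F_{2,j}(t)|\le(Cj^2)^{j/3}e^{-c|t|},\qquad\Big|\Phi(t)-\sum_{j<m}F_{2,j}(t)n^{-j/3}\Big|\le\Big(\frac{Cm^2}n\Big)^{m/3}e^{-c|t|}.\tag{4.4}$$

*Proof.* For $k\ge1$ let $d_k:=\Phi_{k^{1/3}}-\Phi_{(k-1)^{1/3}}$. Taking the geometric mean of the bounds in Proposition 4.1(a) and (b) gives
$$|d_k(t,h)|\le Ce^{-ck-c|t|}\qquad(t\in\mathbb R,\ |h|\le\eta k^{-2/3}).$$
Define $F_{2,j}$ as the limit, for $k\to\infty$, of the coefficient of $h^j$ in $\Phi_{k^{1/3}}$. By Proposition 4.1(b) and Cauchy's estimate, the limit exists locally uniformly in $\mathbb C$. So $F_{2,j}$ is entire, and $F_{2,0}=F_2$ by Proposition 3.1(b). The first bound in (4.4) follows from $\sum_ke^{-ck}k^{2j/3}\le(Cj)^{2j/3}$.

Let $q_k:=n^{-1/3}k^{2/3}/\eta$, so that $q_k\le\frac12$ exactly when $k\le N$. The difference in (4.4) consists of the Taylor remainders of the $d_k$ with $k\le N$ and the Taylor polynomials of the $d_k$ with $k>N$. Each of these is at most $Ce^{-ck-c|t|}(2q_k)^m$. Summing over $k$ proves the second bound.

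Finally, (1.3) follows from Proposition 4.1(c), because $e^{-c\sqrt n}\le(Cm^2/n)^{m/3}$. ∎

## 5. The Terms Beyond All Orders

### 5.1. The distribution at complex lengths

**Lemma 5.1.** *Fix $K\ge1$ and $0<\vartheta<\pi/3$. Let $n$ be large and $|t|\le Kn^{1/12}$.*

(a) *If $|\arg(-t)|\le\vartheta$ and $|t|$ exceeds a suitable constant, then*
$$\Phi(t)=\kappa\,(-t)^{-1/8}\exp\Big(\frac{t^3}{12}-\frac{n^{-1/3}t^4}{24}\Big)\big(1+O(|t|^{-3/2})\big).$$

(b) *If $y:=\operatorname{Im}t\ge n^{1/12}/K$ and $\operatorname{Re}t\ge-0.7y$, then $|\Phi(t)|\le e^{0.16y^3}$.*

What matters in (b) is that $0.16<\frac16$.

*Proof.* Let $G:=G_{2T_n}$. In Steps 1–3 we take $h=n^{-1/3}e^{-i\phi/3}$ with real $|\phi|\le n^{-1/4}$. The parameters $K$ and $\vartheta$ are arbitrary in each step, so a later step may use an earlier one with larger values.

*Step 1: from the integers to complex lengths.* Let $t$ be as in (a). Then $h=h_t(\lambda_1)$, where $\operatorname{Re}\lambda_1\sim2\sqrt n$ and $\operatorname{Im}\lambda_1=O(n^{1/4})$. On the disc of radius $R=\sqrt n$ about $\operatorname{Re}\lambda_1$, consider
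$$\Psi(\lambda):=|t|^{3/2}\Big(\frac{G(t,h_t(\lambda))}{\mathcal E(t,h_t(\lambda))}-1\Big).$$
It is $O(1)$ at the integers, by Corollary 2.1 and Proposition 3.1(c). It is at most $e^M$ on the disc, with $M=O(n^{1/4})$, by Proposition 3.1(a). Since $M|\operatorname{Im}\lambda_1|/R=O(1)$, Lemma A.2 gives
$$G(t,h)=\mathcal E(t,h)\big(1+O(|t|^{-3/2})\big).\tag{5.1}$$

*Step 2: the first quadrant.* We show that
$$\log|G(t,h)|\le\frac{y^3}{12}+O(y^{3/2})\qquad(\operatorname{Re}t\ge0,\ y=\operatorname{Im}t\ge1).\tag{5.2}$$
Let $\alpha=\sqrt y$. Replace the part $|\operatorname{Im}V|\le4\alpha$ of the contour by a segment of the line $\operatorname{Re}V=\alpha$ and two horizontal pieces. We apply Lemma A.1 with $V_0=\alpha+i\alpha/2$.

Off the vertical segment we have $\frac14|\operatorname{Im}V|\le\operatorname{Re}V\le|\operatorname{Im}V|$ and $|\operatorname{Im}V|\ge4\alpha$. This gives $\operatorname{Re}S\le-c|V|^3$, so this part contributes $O(1)$ to $\sum_j\gamma_j$.

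On the vertical segment put $s=|V-V_0|^2/\alpha^2$, which is bounded. Then
$$\operatorname{Re}S\le\big(\tfrac7{12}-s\big)\alpha^3+o(1),\qquad|B(V)|^2=\frac s{s+4}.$$
For all $s>0$ we have $s+\frac17\log(4/s)\ge\frac17(1+\log28)>\frac7{12}$. Hence $e^{-s\alpha^3}|B|^{2\alpha^3/7}\le e^{-7\alpha^3/12}$. Raising this to the power $7j/\alpha^3$ gives
$$|e^S||B|^{2j}\le C\exp\big(\tfrac7{12}(\alpha^3-7j)\big)\qquad(0\le j\le\alpha^3/7).$$
For larger $j$ the left side decays geometrically. Thus $\sum_j\log(1+\gamma_j)\le\alpha^6/24+O(\alpha^3)$, which proves (5.2).

*Step 3: the gap between the two regions.* For $t=y(i-s)$ we have $\operatorname{Re}t^3=(3s-s^3)y^3$ and $\operatorname{Im}t^3=(3s^2-1)y^3$. On the sector $0\le s\le0.6$, consider the subharmonic function
$$U(t):=\log|G(t,h)|-\big(0.09\operatorname{Re}t^3-\tfrac1{12}\operatorname{Im}t^3\big).$$
On the side $s=0$ we have $U\le C(1+|t|^{3/2})$, by (5.2). On the side $s=0.6$, formula (5.1) applies because $0.6>1/\sqrt3$. There $\operatorname{Re}t^3/12=0.132y^3$, while the bracket exceeds $0.135y^3$. So $U\le C$ on that side.

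Let $Y\asymp n^{1/12}$, and cut the sector off at $|t|=K_1Y$. On the arc, $U\le CK_1^3Y^3$ with an absolute constant $C$. The sector has opening less than $\pi/5$, so the arc has harmonic measure $O(K_1^{-5})$ at points with $|t|\le2Y$. At these points $U\le(CK_1^{-2}+o(1))Y^3$.

In the sector, the bracket is at most $(0.27s+\frac1{12}-\frac14s^2)y^3\le0.157y^3$. For $0.6\le s\le0.71$ we use (5.1), where $\operatorname{Re}t^3/12\le0.148y^3$. Choosing $K_1$ large, we obtain for large $n$
$$\log|G(t,h)|\le0.158\,y^3\qquad(y\asymp n^{1/12},\ \operatorname{Re}t\ge-0.71y).\tag{5.3}$$

*Step 4: fixed size.* Now let $\epsilon=n^{-1/6}$ and $h=\epsilon^2$. By (4.3), we may restrict (4.2) to $|u|\le K'n^{1/8}$ at the cost of an error $O(e^{-|t|^3-n^{1/4}})$, provided $K'$ is large. In this range $|\phi|\le n^{-1/4}$ and
$$\tilde t=t-i\epsilon u+O\big(n^{-5/12}(1+u^2)\big)=t+o(1).$$
So (b) follows from (5.3). In case (a),
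$$\rho(u)\,\mathcal E(\tilde t,\tilde h)=\mathcal E(t,h)\exp\Big(-\frac{u^2}2-\frac{i\epsilon t^2u}4+O\big(|t|^{-3}|u|+n^{-1/4}(1+u^2)\big)\Big),$$
and $\epsilon t^2=O(1)$. The Gaussian integral contributes the factor $e^{-ht^4/32}$. Since $\frac1{96}+\frac1{32}=\frac1{24}$, assertion (a) follows from (5.1). ∎

### 5.2. The saddle point

Write $\lambda=2\sqrt n+n^{1/6}t$. For $j=0,1$ define
$$I_j(\theta):=\int_{-T_n/2}^\infty t^je^{i\theta\lambda}\,\Phi'(t)\,dt.$$

**Lemma 5.2.** *Let $t_*:=2\theta^{1/2}n^{1/12}e^{3\pi i/4}$. Uniformly for $\theta$ in compact subsets of $(0,\infty)$,*
$$I_j(\theta)=t_*^j\,A_n(\theta)e^{i\Theta_n(\theta)}\big(1+O(n^{-1/8})\big),\qquad\sum_{r\ge1}\frac{|I_j(\theta+2\pi r)|}r=O\big(A_n(\theta)e^{-cn^{1/4}}\big).$$

*Proof.* Let $k=\theta n^{1/6}$ and $Y=\sqrt{2k}$, so that $t_*=Y(i-1)$. Let $\theta'\ge\theta$ and $k'=\theta'n^{1/6}$. Move the path of integration to the line $\operatorname{Im}t=Y$ and integrate by parts. By Proposition 4.1(a),
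$$e^{-2i\theta'\sqrt n}I_j(\theta')=-\int(ik't^j+j)\,e^{ik't}\big(\Phi(t)-\mathbf 1_{\operatorname{Re}t>0}\big)\,dt+O\Big(Ye^{-k'Y}+\frac{e^{-c\sqrt n}}{k'}\Big).\tag{5.4}$$

Write $t=Y(i-s)$, and let $K$ be a large constant. For $|s|\ge K$ use Proposition 4.1(a), and for $-K\le s\le0.7$ use Lemma 5.1(b). On these parts the integral of $|t(\Phi-\mathbf 1_{\operatorname{Re}t>0})|$ is $O(Y^2e^{0.16Y^3})$. For $0.7\le s\le K$, Lemma 5.1(a) applies, and
$$\frac{\operatorname{Re}t^3}{12}=\frac{Y^3}6-\frac{Y^3}{12}(s-1)^2(s+2).$$
Since $kY=Y^3/2$, it follows that
$$|I_j(\theta')|\le n^Ck'e^{-(k'-k)Y-Y^3/3}+Ce^{-c\sqrt n}/k'.$$
As $Y^3=(2\theta)^{3/2}n^{1/4}$, this gives the second assertion.

For $\theta'=\theta$, the integral in (5.4) is concentrated at $t_*$, on the scale $Y^{-1/2}$. Since $t_*^2=-4ik$,
$$ikt+\frac{t^3}{12}=-\frac{1+i}3Y^3+\frac{t_*}4(t-t_*)^2+\frac{(t-t_*)^3}{12},\qquad-\frac{n^{-1/3}t_*^4}{24}=\frac{2\theta^2}3.$$
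On this scale the cubic term and the relative variation of the other factors are $O(Y^{-3/2})=O(n^{-1/8})$. Laplace's method gives
$$e^{-2i\theta\sqrt n}I_j(\theta)=-ik\,t_*^j\cdot2\sqrt\pi\,\kappa\,(-t_*)^{-5/8}e^{2\theta^2/3}e^{-(1+i)Y^3/3}\big(1+O(n^{-1/8})\big).$$
Inserting $-t_*=2\sqrt k\,e^{-i\pi/4}$ proves the first assertion. ∎

### 5.3. Residue classes

By Proposition 4.1(a) and (c), every function $g$ with $|g(l)|\le C(n+l^2)$ satisfies
$$\mathbb E\,g(L_n)=\int_{-T_n/2}^\infty g(\lceil\lambda\rceil)\,\Phi'(t)\,dt+O(e^{-c\sqrt n}).\tag{5.5}$$
The Fourier series used below have bounded partial sums, so they can be integrated termwise in (5.5).

**Theorem 5.1.** *Let $W_n(\theta):=\frac{e^{i\theta}-1}{i\theta}A_n(\theta)e^{i\Theta_n(\theta)}$. As $n\to\infty$, uniformly for $\theta$ in compact subsets of $(0,2\pi)$,*
$$\mathbb E\,e^{i\theta L_n}=W_n(\theta)\big(1+O(n^{-1/8})\big)+\overline{W_n(2\pi-\theta)}\,\big(1+O(n^{-1/8})\big).$$
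*In particular, (1.6) holds for every fixed $q\ge2$.*

*Proof.* Insert
$$e^{i\theta\lceil\lambda\rceil}=\sum_{r\in\mathbb Z}\frac{e^{i\theta}-1}{i(\theta+2\pi r)}\,e^{i(\theta+2\pi r)\lambda}$$
into (5.5). Since $I_0(-\theta)=\overline{I_0(\theta)}$, Lemma 5.2 evaluates the terms $r=0$ and $r=-1$ and bounds the others.

For (1.6), use
$$\mathbb P(L_n\equiv a\bmod q)=\frac1q\sum_{r=0}^{q-1}e^{-2\pi ira/q}\,\mathbb E\,e^{2\pi irL_n/q}.$$
The term $r=0$ is $1/q$. The terms containing $W_n(2\pi/q)$ give $\frac2q\operatorname{Re}\big(e^{-2\pi ia/q}W_n(2\pi/q)\big)$, also when $q=2$. All other terms are $O(A_n(2\pi/q)e^{-cn^{1/4}})$. ∎

### 5.4. The expected value and the variance

**Theorem 5.2.** *There is $c_0>0$ such that (1.4) and (1.5) hold as $n\to\infty$, uniformly for integers $m$ with $n^{1/4}\le m\le c_0\sqrt n$.*

*Proof.* For non-integer $\lambda$ we have $\lceil\lambda\rceil-2\sqrt n-\frac12=n^{1/6}t+s(\lambda)$, where
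$$s(\lambda)=\sum_{r\ge1}\frac{\sin2\pi r\lambda}{\pi r},\qquad s(\lambda)^2=\frac1{12}+\sum_{r\ge1}\frac{\cos2\pi r\lambda}{\pi^2r^2}.$$
Let $M_j:=\int_{-T_n/2}^\infty t^j\Phi'(t)\,dt$ and $A:=A_n(2\pi)$. By (5.5) and Lemma 5.2,
$$\mathbb E(L_n)=2\sqrt n+\tfrac12+n^{1/6}M_1+\tfrac1\pi\operatorname{Im}I_0(2\pi)+O(Ae^{-cn^{1/4}}),\tag{5.6}$$
$$\operatorname{Var}(L_n)=n^{1/3}(M_2-M_1^2)+\tfrac1{12}+\tfrac2\pi n^{1/6}\operatorname{Im}I_1(2\pi)+O(n^{1/6}A).\tag{5.7}$$
Lemma 5.2 turns the two imaginary parts into the oscillating terms of (1.4) and (1.5).

Integrating (4.4) shows that $M_1$ and $M_2$ equal the first $m$ terms of their series in $n^{-1/3}$, up to an error $(Cm^2/n)^{m/3}$. This holds for every $m\ge1$, so the same is true of $M_1^2$, with a larger $C$. If $c_0$ is small, the bound decreases in $m$ for $m\le c_0\sqrt n$. In the stated range it is therefore at most $\exp(-cn^{1/4}\log n)$, which is $O(A/n)$. ∎

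*Remark 5.1.* The factor $e^{2\theta^2/3}$ in $A_n(\theta)$ comes from the term $n^{-1/3}t^4/24$ in Lemma 5.1, which is of order one at the saddle point. It is a finite size effect, and for $\theta=2\pi$ it is about $2.7\cdot10^{11}$.

## 6. Computing the Distribution in Polynomial Time

**Theorem 6.1.** *There is a deterministic algorithm that, given $1\le l\le n$ and $p\ge1$, computes $\log\mathbb P(L_n\le l)$, $\mathbb E(L_n)$ and $\operatorname{Var}(L_n)$ to within $2^{-p}$. It uses a number of bit operations polynomial in $p$ and $\log n$.*

*Proof.* Increasing $p$, we may assume that $p$ is large and $p\ge\log_2n$. "Polynomial" will mean polynomial in $p$. If $n<p^{12}$, expand the determinants (F1) in exact arithmetic. So let $n\ge p^{12}$.

We use two standard facts. First, elementary functions, $\log n!$ and $\log c_l$ can be computed to polynomially many digits in polynomial time, the last two by Euler–Maclaurin summation. Second, suppose a function is holomorphic and bounded by $2^M$ within distance $d$ of a segment of length $\ell\ge d$. Then composite Gauss rules with $O((M+p')\ell/d)$ nodes integrate it to within $2^{-p'}\ell$.

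*Step 1: additive errors.* Let $T=p^{3/2}$, and let $(t,h)\in\mathcal D_{2T}$ with $|t|\le2T^4$. In the Laguerre basis of $L^2(0,\infty)$, the operator $\mathbf A$ defining $G_{2T}$ has entries
$$\frac1{2\pi i}\int e^{S(V)}\frac2{(V+1)^2}\Big(\frac{V-1}{V+1}\Big)^{j+k}dV,$$
and $|\frac{V-1}{V+1}|\le1-c/T$ on the contour. Truncation to a matrix of size $\lceil T^5\rceil$ changes $\mathbf A$ by $O(e^{-cT^4})$ in trace norm.

The proof of Proposition 3.1 gave $\det(I+|\mathbf A|)\le e^{CT^3}$. We combine this with the inequality $|\det(I+\mathbf A+\mathbf E)|\le\det(I+|\mathbf A|)e^{\|\mathbf E\|_1}$ of [17] and Schwarz's lemma. It follows that truncation changes $G_{2T}$ by $O(e^{-cT^4})$.

The matrix entries, the integrals (4.2), and integrals of $\Phi_T$ and $t\Phi_T$ over $[-T/2,T^4]$ all fall under the quadrature rule above. Outside that interval the tail bounds of Proposition 4.1(a) apply. By Proposition 4.1(b) and (c), we obtain $\mathbb P(L_n\le l)$, $M_1$ and $M_2$ to within $e^{-p^4}$.

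The remaining terms in (5.6) and (5.7) are $O(e^{-n^{1/4}})=O(e^{-p^3})$, so this gives the expected value and the variance. If $t_l\ge-p$, Lemma 5.1(a) and monotonicity in $l$ give $\mathbb P(L_n\le l)\ge e^{-p^3}$. In that case we also obtain the logarithm.

*Step 2: the Cauchy integral for $t_l<-p$.* Put $x_*=(4n+l^2)/(2l)$. In the notation of Sect. 2,
$$\xi_*\ge pn^{1/6},\qquad\sigma_*\ge\tfrac14pn^{-1/3},\qquad Z_*^2\ge\tfrac14p^3.$$
Cauchy's formula gives
$$\mathbb P(L_n\le l)=\frac{n!}{2\pi}\Big(\frac2{x_*}\Big)^{2n}\int_{-\pi}^\pi f_l(x_*^2e^{i\phi}/4)\,e^{-in\phi}\,d\phi.$$
Let $f_*=f_l(x_*^2/4)$. By Proposition 2.1, for complex $|\phi|\le2p/\sqrt n$ the integrand equals
$$f_*\exp\big(lx_*(e^{i\phi/2}-1-i\phi/2)\big)\big(1+O(1/p)\big),$$
and $lx_*\asymp n$. So the range $|\phi|\le p/\sqrt n$ contributes an amount comparable to $f_*/\sqrt n$. By (2.1) and Proposition 2.1, the rest contributes $O(f_*e^{-cp^2})$. By quadrature, it suffices to compute $\log f_l$ to $O(p)$ digits after the point, at arguments $x$ with $|x-x_*|\le\xi_*/10$.

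*Step 3: evaluating the generating function.* By (F2),
$$\log f_l(x^2/4)=\log c_l+lx-\frac{l^2}2\log x-\int_x^\infty\frac{4a-2ls+l^2}{2s}\,ds,$$
where $a$ is evaluated at $s^2/4$. The integrand is holomorphic and $O(l/|s(s-l)|)$ in the sector of Proposition 2.1. We may therefore stop at $2^{Cp}x_*$ and apply quadrature on $O(p)$ segments, on each of which $|s-l|$ at most doubles. By (2.2), it remains to compute $w$ and $w'$ at a node $x$.

We solve (2.3) for the $w$ on its right side and iterate:
$$w_0:=0,\qquad w_{j+1}:=\tfrac12\log\Big(1+\sigma^{-1}\big(\sqrt{1+\mathcal L[\psi_0+w_j]}-1\big)\Big).$$
The true $w$ is a fixed point, and it satisfies (2.4) on the disc of radius $|\xi|/4$ about $x$. Shrink the radius by $|\xi|/(8p)$ at each step. By Cauchy's estimates, each step multiplies $\sup|w_j-w|$ by $O(p^2/|Z|^2)=O(1/p)$. After $p$ steps, the errors in $w(x)$ and $\xi w'(x)$ are at most $(C/p)^p$, which suffices.

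The values $w_p(x)$ and $w_p'(x)$ are obtained by arithmetic on Taylor series in $(s-x)/\xi$, truncated at order $2p+1$. Each step uses a bounded number of series operations. All coefficients are bounded by $2^{\operatorname{poly}(p)}$, and all constant terms stay at least $2^{-\operatorname{poly}(p)}$ away from the singularities of these operations. So each step loses only polynomially many bits. ∎

## A. Appendix: Two Lemmas of Function Theory

**Lemma A.1.** *Let $\mu$ be a complex measure with compact support in $\operatorname{Re}V>0$, and let $\mathbf A$ be the operator on $L^2(0,\infty)$ with kernel $\int e^{-V(u+u')}d\mu(V)$. For $\operatorname{Re}V_0>0$ put*
$$B(V):=\frac{V-V_0}{V+\overline{V_0}},\qquad\gamma_j:=\int|B(V)|^{2j}\,\frac{d|\mu|(V)}{2\operatorname{Re}V}.$$
*Then $|\det(I-\mathbf A^2)|^{1/2}\le\det(I+|\mathbf A|)\le\prod_{j\ge0}(1+\gamma_j)$.*

*Proof.* The first inequality follows from $|\det(I\pm\mathbf A)|\le\det(I+|\mathbf A|)$.

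Let $\mathbf X:L^2(0,\infty)\to L^2(|\mu|)$ be the Laplace transform. Then $\mathbf A=\mathbf X^{\mathsf T}\mathbf U\mathbf X$, where $\mathbf U$ is multiplication by $d\mu/d|\mu|$. Horn's inequalities for singular values [17] give $\det(I+|\mathbf A|)\le\prod_{j\ge1}(1+s_j(\mathbf X)^2)$.

The functions $g$ whose transform vanishes to order $j$ at $V_0$ form a subspace of codimension $j$. Division of such a transform by the inner function $B^j$ preserves its Hardy norm. Hence
$$|(\mathbf Xg)(V)|^2\le\frac{|B(V)|^{2j}}{2\operatorname{Re}V}\,\|g\|^2,$$
and so $s_{j+1}(\mathbf X)^2\le\gamma_j$. ∎

The next lemma is a local form of the theorems of Bernstein and Cartwright on functions of small exponential type that are bounded on the integers.

**Lemma A.2.** *Let $\lambda_0\in\mathbb R$, $R\ge40$ and $0\le M\le R/32$. Suppose that $\Psi$ is holomorphic with $|\Psi|\le e^M$ on $|\lambda-\lambda_0|\le R$, and that $|\Psi|\le1$ at the integers in this disc. Then*
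$$|\Psi(\lambda_0+iy)|\le2e^{8M|y|/R}\qquad(y\in\mathbb R,\ |y|\le R/4).$$

*Proof.* Consider $g(u):=\Psi(\lambda_0+u)e^{-6Mu^2/R^2}$ on the rectangle $|\operatorname{Re}u|\le R/2$, $|\operatorname{Im}u|\le R/4$. We have $|g|\le1$ on the vertical sides and $|g|\le e^{2M}$ on the horizontal sides.

Let $D$ be the larger of $1$ and the maximum of $|g|$ on the real segment. The maximum principle for $g(u)e^{\pm8iMu/R}$ on the two halves of the rectangle gives
$$|g(u)|\le De^{8M|\operatorname{Im}u|/R}.$$
Cauchy's estimate on circles of radius $2$ now gives $|g'(u)|\le D$ for real $|u|\le R/2-2$. Comparing with the nearest integer, we get $|g(u)|\le1+D/2$ for real $|u|\le R/2-3$.

On the rest of the real segment $6u^2/R^2\ge1$, so $|g|\le1$ there. Hence $D\le2$. Finally, $|\Psi(\lambda_0+iy)|\le|g(iy)|$. ∎
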